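# Consistency of Synthetic Network Generation via Likelihood Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent space models allow a network to be imitated by learning the distribution of its node embeddings. Jiang, Bu, Wu, Xu and Zhu (2026) proposed such a generator, SyNGLER, and gave a three-part consistency guarantee: a decomposition of the Kullback–Leibler (KL) error, a rate for its intercept term, and consistency of the discretized embedding distribution. Their proof relies on matrix concentration and a perturbation bound for low-rank factors. In this paper, we give an elementary proof that needs neither. We round the maximum likelihood estimator to a finite set, apply Markov's inequality to the square root of the likelihood ratio, and read the required parameters off row averages. The two convergence theorems follow in stronger form, whenever the expected degree diverges. The decomposition is false as the equality originally stated. We prove the correct identity and the upper bound that the consistency argument uses.

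## 1. Introduction

Latent space models (Hoff et al., 2002) attach a vector to each node and draw edges independently given these vectors. They suggest a way to produce new networks from a single observation: estimate the vectors, sample new ones, and redraw the edges. Levin and Levina (2019) analyzed this procedure as a bootstrap. Wu et al. (2025) combined it with diffusion models for hypergraphs and decomposed the KL error of the joint law of a hyperlink and its embedding. Jiang et al. (2026) developed SyNGLER for sparse graphs. Their guarantee, which consists of their Theorems 3.1, 3.2 and 3.4, is the subject of this paper.

The difficult step is to control the maximum likelihood estimator. Jiang et al. follow the spectral approach also used by Ma et al. (2020). They bound the operator norm of the score with the matrix Bernstein inequality of Chung and Radcliffe (2011) and pass to the Frobenius norm by a rank argument. They then reparametrize the truth and recover the embeddings with a Procrustes inequality of Tu et al. (2016). Li et al. (2023) and Tian et al. (2026) obtain finer, entrywise conclusions from the Hessian of an augmented likelihood, assuming that the truth is feasible. Finite-sample or consistency results for related network likelihoods appear in Shalizi and Asta (2017), Gaucher and Klopp (2021), and Dalavai and Chandna (2026).

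In this work, we replace the spectral argument by one lemma whose probabilistic content is two uses of Chebyshev's inequality and one of Markov's. Applying Markov's inequality to the square root of a likelihood ratio over a finite model is a classical device of minimum complexity estimation (Barron and Cover, 1991; Zhang, 2006). Our contribution is to show that this device and row averaging suffice for SyNGLER. No operator norm, rank, eigenvalue or alignment of embeddings enters the proofs of the three theorems. The argument also covers two points that the original passes over: the true embeddings generally violate the constraints on the estimator, and the fitted intercept is not bounded in advance.

Section 2 fixes the model. Section 3 states the results and compares them with the originals, and Section 4 concludes. The Appendix contains complete proofs.

## 2. Network Generation from Latent Embeddings

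### 2.1 Latent Space Model and Estimation

Node $i$ has an embedding $\phi_i=(z_i,\alpha_i)\in\mathbb R^r\times\mathbb R$, and $d=r+1$ is fixed. Let $\Phi=(Z,\alpha)$ be the matrix with rows $\phi_i$. Given an intercept $\rho$, define the $n\times n$ matrix $\Pi(\Phi,\rho)$, diagonal included, by
$$
\pi_{ij}=z_i^\top z_j+\alpha_i+\alpha_j+\rho .
$$
Put $b(t)=\log(1+e^t)$, $\sigma=b'$ and $N=\binom n2$. Given the true matrix $\Pi^*=\Pi(\Phi^*,\rho^*)$, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\sigma(\pi^*_{ij})$.

**Assumption 2.1.** The law $P_0$ on $\mathbb R^d$ has mean zero and is supported in the ball $\{\|\phi\|\le R\}$.

Unless stated otherwise, the rows of $\Phi^*$ are independent draws from $P_0$. The log-likelihood and the feasible embeddings are
$$
L(\Pi)=\sum_{i<j}\{A_{ij}\pi_{ij}-b(\pi_{ij})\},\qquad
\mathcal C_R=\Big\{\Phi:\ \sum_i\phi_i=0,\ \max_i\|\phi_i\|\le R\Big\}.
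$$
For each graph, fix any maximizer $(\hat\Phi,\hat\rho)$ of $L$ over $\mathcal C_R\times\mathbb R$, and write $\hat\Pi=\Pi(\hat\Phi,\hat\rho)$. A maximizer exists if the graph is neither empty nor complete, since then $L\to-\infty$ as $|\rho|\to\infty$, uniformly on the compact set $\mathcal C_R$. For the two remaining graphs, set the estimator to zero.

### 2.2 Embedding Reconstruction

A generator trained on the rows of $\hat\Phi$ returns a law $Q$ on $\mathbb R^d$. For example, $Q$ may be their empirical law or the output law of a diffusion model. SyNGLER draws the rows of $\tilde\Phi$ independently from $Q$ and generates $\tilde A$ from $\Pi(\tilde\Phi,\hat\rho)$. We place no restriction on $Q$.

Throughout, $\mathcal T$ denotes a map $(Z,\alpha)\mapsto(ZU,\alpha)$ with $U$ orthogonal. It leaves $\Pi$ unchanged. We write $P_0^{\mathcal T}$ for the image of $P_0$ under $\mathcal T$.

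## 3. Theoretical Analysis

We begin with the decomposition. Let $P_A$ be the law of a fresh network from the true model, and let a superscript $A$ indicate conditioning on the trained pair $(\hat\rho,Q)$. The KL divergence between Bernoulli laws with logits $s$ and $t$ is
$$
\operatorname{kl}(s,t)=b(t)-b(s)-b'(s)(t-s)\le\tfrac12e^{\max(s,t)}(t-s)^2, \tag{1}
$$
where the inequality follows from $b''(u)\le e^u$. With $P_{\hat\phi}$ the marginal law of a fitted embedding, the three error terms of Jiang et al. are
$$
\begin{aligned}
E_\rho&=\mathbb E_{\Phi\sim P_0^{\otimes n}}\operatorname{kl}\big(\pi_{12}(\Phi,\rho^*),\pi_{12}(\Phi,\hat\rho)\big),\\
E_\Phi&=\frac1n\inf_{\mathcal T}\Big\{\mathbb E_{P_0^{\mathcal T}}\log\frac{P_0^{\mathcal T}}{P_{\hat\phi}}+\mathbb E_{P_0^{\mathcal T}}\log\frac{P_{\hat\phi}}{Q}-\mathbb E_{P_{\hat\phi}}\log\frac{P_{\hat\phi}}{Q}\Big\},\\
E_{\rm gen}&=\frac1n d_{\rm KL}(P_{\hat\phi}\,\|\,Q).
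\end{aligned}
$$
In the sum of the last two, $P_{\hat\phi}$ cancels:
$$
E_\Phi+E_{\rm gen}=\frac1n\inf_{\mathcal T}d_{\rm KL}(P_0^{\mathcal T}\,\|\,Q). \tag{2}
$$
If the separate terms are undefined, we take (2) as the meaning of their sum.

**Theorem 3.1.** *Under Assumption 2.1, for $n\ge2$,*
$$
\frac1{n^2}d_{\rm KL}(P_A\,\|\,P^A_{\tilde A})
\le\frac1{n^2}\inf_{\mathcal T}d_{\rm KL}\big(P_{(\mathcal T\Phi,A)}\,\|\,P^A_{(\tilde\Phi,\tilde A)}\big)
=\frac{n-1}{2n}E_\rho+E_\Phi+E_{\rm gen}.
$$
*In particular, the left side is at most $E_\rho+E_\Phi+E_{\rm gen}$, and strictly less whenever $\hat\rho\ne\rho^*$.*

Theorem 3.1 of Jiang et al. asserts that the left side equals $E_\rho+E_\Phi+E_{\rm gen}$. That assertion is false. For fixed $n$ there are finitely many graphs, and hence finitely many values of $\hat\rho$. For any other value of $\rho^*$, equality fails at every observed graph. An identity holds for the joint laws, as in Wu et al. (2025), and consistency requires only the resulting upper bound.

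The remaining results are asymptotic. Write
$$
w=e^{\rho^*},\qquad D=nw,\qquad \varepsilon_n^2=\frac{\log D}{D},
$$
where $\rho^*$ may depend on $n$. Expected degrees are of order $D$.

**Assumption 3.1.** $w\le1$ and $D\to\infty$.

This is weaker than the conditions $w\to0$ and $D/\log n\to\infty$ of Jiang et al.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, $E_\rho=O_p\big(n^{-1}\log(nw)\big)$.*

Since $n^{-1}\log(nw)\le n^{-1}\log n\le\{\log n/(nw)\}^{1/2}$, this contains Theorem 3.2 of Jiang et al., whose rate is the last of these quantities.

We next turn to the embedding distribution, in the discretized setting of Jiang et al. Suppose that $P_0$ has a density and that $\gamma_n\to0$. Let $\operatorname{proj}$ round each coordinate to the nearest multiple of $\gamma_n$, and let $q_{\gamma_n}$ be the image of $P_0$ under $\operatorname{proj}$. The true embeddings are now drawn from $q_{\gamma_n}$. For $g\in\gamma_n\mathbb Z^d$, put
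$$
\hat q(g)=\frac1n\#\{i:\phi_i^*=g\},\qquad
\check q(g)=\frac1n\#\{i:\operatorname{proj}(\mathcal T\hat\phi_i)=g\}.
$$

**Theorem 3.3.** *In the discretized setting, under Assumptions 2.1 and 3.1,*
$$
\sup_{\mathcal T}\ \max_g|\hat q(g)-\check q(g)|\to0\quad\text{in probability}.
$$

This contains Theorem 3.4 of Jiang et al., which gives the conclusion for some $\mathcal T$ when $\gamma_n=\Omega(D^{-1/2+\epsilon})$ for a fixed $\epsilon>0$.

No alignment is needed because the maximum over shrinking cells is a weak distance. The simpler method also handles stronger ones. Appendix A.5 derives convergence in total variation over the whole original range of $\gamma_n$, a rate for the aligned embeddings, and KL consistency of the resampling generator. The three theorems do not depend on that subsection.

## 4. Conclusion

The convergence theorems for SyNGLER follow from a scalar likelihood argument. Rounding at scale $1/D$ changes the log-likelihood by $O(n)$ and leaves $e^{O(n\log D)}$ candidates, few enough for a union bound. The centering constraints then turn averages of the fitted logits into the intercept and the degree parameters. As in the original analysis, the results concern a global maximizer of the likelihood, and the training error of a diffusion generator is a separate question.

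## Appendix

Sections A.1–A.3 prove the three theorems. The second and third use Lemma A.1, which is proved from first principles in Section A.4. Section A.5 gives further consequences. The constants $c,C>0$ depend only on $R$ and $d$ and may change between occurrences. A bar denotes an average over nodes.

## A. Proofs in Section 3

### A.1 Proof of Theorem 3.1

As in Wu et al. (2025) and Jiang et al. (2026), we use the chain rule. Under both joint laws, the $n$ embeddings are independent and the $N$ edges are independent given the embeddings. Since $\mathcal T$ preserves logits,
$$
d_{\rm KL}\big(P_{(\mathcal T\Phi,A)}\,\|\,P^A_{(\tilde\Phi,\tilde A)}\big)=n\,d_{\rm KL}(P_0^{\mathcal T}\,\|\,Q)+NE_\rho .
$$
Together with (2), this gives the identity. The inequality holds because passing to marginals cannot increase KL divergence.

The left side of the theorem is finite, since $P^A_{\tilde A}$ gives positive mass to each of the finitely many graphs. If $\hat\rho\ne\rho^*$, then $E_\rho>0$, and strictness follows. ∎

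### A.2 Proof of Theorem 3.2

Assumption 2.1 gives $\mathbb E\|\bar\phi^*\|^2\le R^2/n$. Apply Lemma A.1 conditionally on $\Phi^*$. By (3), $\delta=O_p(n^{-1/2})=O_p(\varepsilon_n)$. By (4), $\hat\rho-\rho^*=O_p(\varepsilon_n)=o_p(1)$. Hence, with probability tending to one, both logits in $E_\rho$ are at most $\rho^*+C$. Then (1) gives
$$
E_\rho\le Cw(\hat\rho-\rho^*)^2=O_p(w\varepsilon_n^2)=O_p(n^{-1}\log D).\qquad∎
$$

### A.3 Proof of Theorem 3.3

Write $\phi_i^*=\operatorname{proj}(\xi_i)$, where $\xi_1,\xi_2,\dots$ are independent with law $P_0$. Let $a_i$ be the last coordinate of $\xi_i$, and let $F$ be its distribution function, which is uniformly continuous. Almost surely, $\bar\xi\to0$ and the empirical distribution function of the $a_i$ converges uniformly to $F$ (Glivenko–Cantelli). Condition on such a sequence.

Since $\|\phi_i^*-\xi_i\|\le\sqrt d\,\gamma_n\to0$, Lemma A.1 applies with $\delta\to0$. It gives
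$$
e_n:=\frac1n\sum_i(\hat\alpha_i-a_i)^2\to0\quad\text{in probability}.
$$
Fix $h>0$ and take $n$ so large that $\gamma_n\le h$. The map $\mathcal T$ fixes the last coordinate. So a node counted by $\hat q(g)$ or $\check q(g)$ satisfies $|a_i-g_d|\le2h$ or $|\hat\alpha_i-a_i|>h$. Uniformly in $g$ and $\mathcal T$,
$$
|\hat q(g)-\check q(g)|\le\max\{\hat q(g),\check q(g)\}
\le\sup_t\{F(t+2h)-F(t-2h)\}+o(1)+\frac{e_n}{h^2}.
$$
Let $n\to\infty$ and then $h\to0$. This proves the convergence over the randomness of $A$ for almost every sequence $(\xi_i)$, and therefore also unconditionally. ∎

### A.4 Supporting Lemma and Proof

**Lemma A.1.** *Fix $\Phi^*$ with rows of norm at most $R+1$, and let $\delta=n^{-1/2}\min_{\Phi\in\mathcal C_R}\|\Phi-\Phi^*\|_F$. Then*
$$
\|\bar\phi^*\|\le\delta\le2\|\bar\phi^*\|+\max_i(\|\phi_i^*\|-R)_+ . \tag{3}
$$
*If $3\le D\le n$, then with probability at least $1-C/n$,*
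$$
\frac1{n^2}\|\hat\Pi-\Pi^*\|_F^2+(\hat\rho-\rho^*)^2+\frac1n\|\hat\alpha-\alpha^*\|^2\le C(\varepsilon_n^2+\delta^2). \tag{4}
$$

*Proof.* The lower bound in (3) holds because feasible embeddings have mean zero. For the upper bound, put $s=\|\bar\phi^*\|+\max_i(\|\phi_i^*\|-R)_+$. The rows $\frac R{R+s}(\phi_i^*-\bar\phi^*)$ form a feasible matrix, and each lies within $s+\|\bar\phi^*\|$ of $\phi_i^*$.

For (4), let $K=(R+1)(R+3)$. For embeddings of norm at most $R+1$, we have $|\pi_{ij}-\rho|\le K$, and $\pi_{ij}$ is $C$-Lipschitz in $(\phi_i,\phi_j,\rho)$. Since $b''(t)=e^t/(1+e^t)^2$ and $w\le1$,
$$
cw\le b''(t)\le b'(t)\le Cw\qquad\text{for }|t-\rho^*|\le3K+1. \tag{5}
$$

*Step 1: the intercept is bounded.* The edge density $m=N^{-1}\sum_{i<j}A_{ij}$ has mean in $[\sigma(\rho^*-K),\sigma(\rho^*+K)]$ and variance at most $Cw/N$. By (5), replacing $K$ by $K+1$ moves each endpoint by at least $cw$. Chebyshev's inequality therefore gives
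$$
\sigma(\rho^*-K-1)\le m\le\sigma(\rho^*+K+1),
$$
except with probability $C/(Nw)\le C/n$. On this event $0<m<1$, and the equation $\partial_\rho L=0$ reads
$$
m=N^{-1}\sum_{i<j}\sigma(\hat\pi_{ij})\in[\sigma(\hat\rho-K),\sigma(\hat\rho+K)].
$$
Thus $|\hat\rho-\rho^*|\le2K+1$, and every logit below lies in the range of (5).

*Step 2: the fit is almost as likely as the truth.* Let $\Phi^0\in\mathcal C_R$ be nearest to $\Phi^*$, and put $\Pi^0=\Pi(\Phi^0,\rho^*)$. The variable $L(\Pi^*)-L(\Pi^0)$ has mean and variance
$$
\sum_{i<j}\operatorname{kl}(\pi^*_{ij},\pi^0_{ij})\qquad\text{and}\qquad\sum_{i<j}b''(\pi^*_{ij})(\pi^0_{ij}-\pi^*_{ij})^2 .
$$
By (5) and the Lipschitz bound, both are at most $V=Cwn^2\delta^2$. By Chebyshev's inequality, except with probability $V/(V+n)^2\le1/n$,
$$
L(\hat\Pi)\ge L(\Pi^0)\ge L(\Pi^*)-2V-n. \tag{6}
$$

*Step 3: rounding.* Round $\hat\rho-\rho^*$ and all entries of $\hat\Phi$ toward zero to multiples of $1/D$, and call the resulting logit matrix $\Pi'$. It lies in the deterministic set $\mathcal N$ of matrices $\Pi(\Phi,\rho)$ for which these $nd+1$ numbers are multiples of $1/D$, $\max_i\|\phi_i\|\le R$, and $|\rho-\rho^*|\le2K+1$. Each number has at most $CD$ possible values, so $\log|\mathcal N|\le Cn\log D$. Each logit moves by at most $C/D$. Since $m\le Cw$, (5) gives
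$$
|L(\Pi')-L(\hat\Pi)|\le\frac CD\,N(m+Cw)\le Cn. \tag{7}
$$

*Step 4: distant candidates are unlikely.* Put $S(\Pi)=\sum_{i<j}(\pi_{ij}-\pi^*_{ij})^2$. For fixed $\Pi\in\mathcal N$, independence and the identity $\mathbb Ee^{tA_{ij}}=e^{b(\pi^*_{ij}+t)-b(\pi^*_{ij})}$ give
$$
\mathbb E\,e^{\{L(\Pi)-L(\Pi^*)\}/2}
=\exp\sum_{i<j}\Big\{b\Big(\frac{\pi_{ij}+\pi^*_{ij}}2\Big)-\frac{b(\pi_{ij})+b(\pi^*_{ij})}2\Big\}
\le e^{-cwS(\Pi)},
$$
where the inequality uses $b''\ge cw$. By Markov's inequality and a union bound, except with probability $e^{-n}$,
$$
cwS(\Pi)\le\tfrac12\{L(\Pi^*)-L(\Pi)\}+\log|\mathcal N|+n\qquad\text{for all }\Pi\in\mathcal N .
$$
Take $\Pi=\Pi'$ and use (6) and (7) to get $S(\Pi')\le Cn^2(\varepsilon_n^2+\delta^2)$. Undoing the rounding and including the diagonal,
$$
\|\hat\Pi-\Pi^*\|_F^2\le4S(\Pi')+Cn^2/D^2+Cn\le Cn^2(\varepsilon_n^2+\delta^2).
$$

*Step 5: averaging.* Since $\hat\Phi$ is centered, the overall mean of $\hat\Pi-\Pi^*$ and the mean of its $i$th row are, respectively,
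$$
(\hat\rho-\rho^*)-\|\bar z^*\|^2-2\bar\alpha^*
\qquad\text{and}\qquad
(\hat\alpha_i-\alpha_i^*)+(\hat\rho-\rho^*)-z_i^{*\top}\bar z^*-\bar\alpha^* .
$$
By (3), the terms involving bars are at most $C\delta$ in absolute value. The square of a mean is at most the mean of the squares. The first expression therefore gives the bound on $\hat\rho$ in (4). The second, squared and averaged over $i$, gives the bound on $\hat\alpha$. ∎

### A.5 Further Consistency Results

**Corollary A.1.** *Let Assumptions 2.1 and 3.1 hold.*

1. *If the true embeddings have law $P_0$ and $\mathbb E_{P_0}zz^\top$ is nonsingular, then $\min_{\mathcal T}n^{-1}\|\mathcal T\hat\Phi-\Phi^*\|_F^2=O_p(\varepsilon_n^2)$.*
2. *In the discretized setting, if $\gamma_n/\varepsilon_n\to\infty$, then $\min_{\mathcal T}\sum_g|\hat q(g)-\check q(g)|\to0$ in probability.*
3. *If the true embeddings have law $P_0$ and $Q$ is the empirical law of the $\hat\phi_i$, then $d_{\rm KL}(P_A\,\|\,P^A_{\tilde A})=o_p(n^2w)$.*

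Part 1 replaces $\log n$ by $\log D$ in the embedding rate of Jiang et al., whose proof also uses nonsingularity. Part 2 covers every $\gamma_n\to0$ with $\gamma_n=\Omega(D^{-1/2+\epsilon})$. Part 3 applies even when (2) is infinite.

*Proof.* **Part 1.** We prove the Procrustes inequality of Tu et al. (2016) with a weaker constant. Let $J=I-\mathbf 1\mathbf 1^\top/n$ and $Y=JZ^*$. By the polar decomposition, there is an orthogonal $U$ such that, with $X=\hat ZU$, the matrix $X^\top Y$ is symmetric and positive semidefinite. Put $G=X+Y$ and $H=X-Y$. Then $G^\top H$ is symmetric, $G^\top G\succeq Y^\top Y$, and
$$
J(\hat\Pi-\Pi^*)J=XX^\top-YY^\top=\tfrac12(HG^\top+GH^\top).
$$
Since $J$ is an orthogonal projection,
$$
\|\hat\Pi-\Pi^*\|_F^2\ge\tfrac12\|HG^\top\|_F^2+\tfrac12\operatorname{tr}\{(G^\top H)^2\}\ge\tfrac12\lambda_{\min}(Y^\top Y)\|H\|_F^2 .
$$
By the law of large numbers, $Y^\top Y/n\to\mathbb E_{P_0}zz^\top$. Also $\|Y-Z^*\|_F^2\le n\delta^2$. Hence (4) gives
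$$
\min_{\mathcal T}n^{-1}\|\mathcal T\hat\Phi-\Phi^*\|_F^2=O_p(\varepsilon_n^2+\delta^2). \tag{8}
$$
Finally, $\delta=O_p(\varepsilon_n)$ as in Section A.2.

**Part 2.** A density makes $\mathbb E_{P_0}zz^\top$ nonsingular, and rounding does not change the limit of $Y^\top Y/n$. So (8) still holds. We show that $\delta=o_p(\gamma_n)$.

Let $\eta^2=n^{-1}\sum_i(\|\phi_i^*\|-R)_+^2$. Projecting the rows onto the ball of radius $R$ and then applying (3) gives $\delta\le2\|\bar\phi^*\|+3\eta$. The boundary sphere has $P_0$-measure zero, so
$$
\mathbb E\eta^2\le d\gamma_n^2\,P_0\big(\|\xi\|>R-\sqrt d\,\gamma_n\big)=o(\gamma_n^2).
$$
Each coordinate of $\mathbb E\phi_1^*$ equals $\gamma_n\int u(x/\gamma_n)f(x)\,dx$. Here $f$ is a marginal density of $P_0$, and $u(x)=\operatorname{round}(x)-x$ is bounded and periodic with mean zero. This integral tends to zero when $f$ is the indicator of a bounded interval, and hence for every integrable $f$ by $L^1$ approximation. Thus $\|\bar\phi^*\|=o(\gamma_n)+O_p(n^{-1/2})=o_p(\gamma_n)$, as required.

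It follows that the left side of (8) is $o_p(\gamma_n^2)$. If $\operatorname{proj}(\mathcal T\hat\phi_i)\ne\phi_i^*$, then $\|\mathcal T\hat\phi_i-\phi_i^*\|\ge\gamma_n/2$. For the minimizing $\mathcal T$, the fraction of such nodes is therefore $o_p(1)$. Twice this fraction bounds $\sum_g|\hat q(g)-\check q(g)|$.

**Part 3.** We couple the embeddings, in the spirit of Levin and Levina (2019). Let $W_n$ be the quadratic Wasserstein distance between $P_0$ and the empirical law of the $\phi_i^*$. Empirical laws converge weakly almost surely and the support is bounded, so $W_n\to0$ almost surely.

Given the training data, take independent pairs $(\xi_i,k_i)$ such that $\xi_i\sim P_0$, the index $k_i$ is uniform on $\{1,\dots,n\}$, and $\mathbb E\|\xi_i-\phi^*_{k_i}\|^2=W_n^2$. The logits $\pi_{ij}(\xi,\rho^*)$ generate $P_A$, and the logits $\hat\pi_{k_ik_j}$ generate $P^A_{\tilde A}$. On the event of Step 1, joint convexity of KL divergence, (1) and the Lipschitz bound give
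$$
d_{\rm KL}(P_A\,\|\,P^A_{\tilde A})
\le N\,\mathbb E\operatorname{kl}\big(\pi_{12}(\xi,\rho^*),\hat\pi_{k_1k_2}\big)
\le CNw\big(W_n^2+n^{-2}\|\hat\Pi-\Pi^*\|_F^2\big).
$$
By Lemma A.1, the right side is $o_p(n^2w)$. ∎
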